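\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\let\hat\widehat
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\KK{\mathbb{K}}
\newcommand\cM{\mathcal{M}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\norm[1]{\|#1\|}
\newcommand\Haus{\mathsf{Haus}}

\title{An Elementary Approach to Mode Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mode clustering relies on a kernel density estimator having the right number
of local modes, in the right places. We give a short proof of the consistency
theorem of Chen, Genovese and Wasserman for these modes. The proof
(i)~uses no empirical process theory,
(ii)~needs no entropy condition on the kernel,
(iii)~obtains the number and the location of the modes from one inequality, and
(iv)~holds at every sample size, with no logarithmic condition on the bandwidth.
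Modes are counted in a compact set on which the density is a Morse function.
We show by example that the theorem is false without such a convention.
\end{abstract}

\section{Introduction}

Mode clustering assigns each observation to a local mode of a density
estimator, so the estimated modes determine how many clusters there are and
where they lie. For the kernel density estimator (KDE) with bandwidth $h$ and
$n$ observations in $\R^d$, Theorem~1 of \citet{CGW} makes two assertions:
(i)~the number of modes is wrong with probability at most $Ae^{-Cnh^{d+4}}$, and
(ii)~the error in their location is $O(h^2)+O_P((nh^{d+2})^{-1/2})$.

The original proof applies Talagrand's inequality, under a covering number
condition, to the KDE, its gradient and its Hessian. It then treats the
existence, the uniqueness and the location of each estimated mode by separate
arguments. In this paper we apply Markov's inequality to a single weighted
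integral of the estimation error. This has several advantages:
\begin{enumerate}
\item Nothing is quoted beyond calculus, Fubini's theorem and the inequalities
of H\"older, Minkowski and Markov. There is no covering or chaining.
\item The covering number condition (K2) and the separation condition (M2) of
\citet{CGW} are not used.
\item One concavity bound gives existence, uniqueness and location.
\item The exponential bound holds for all $n$ and all small $h$.
\end{enumerate}

The statement needs one clarification. Read literally, the standing assumptions
of \citet{CGW} are incompatible, because a smooth density with compact support
is not a Morse function at the edge of its support. We count modes in a compact
set on which the Morse assumption holds. If the edge is included in the count,
both assertions can fail.

\bigskip

\emph{Related Work}.
The closest work is \citet{CGW}, whose argument adapts \citet{GMRE}; see also
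\citet{GPVW}. The shortest route to (i) that we know of combines two results,
stated as Lemmas~1 and~2 in \citet{Azizyan}. The first is uniform concentration
of the derivatives of the KDE, which rests on \citet{Talagrand} and \citet{GG}.
The second is the stability of critical points \citep[Lemma~16]{Chazal}; related
stability results appear in \citet{AQ} and \citet{MD}. This route controls the
Hessian at the rate $\sqrt{\log(1/h)/(nh^{d+4})}$, so it calls for $nh^{d+4}$ to
dominate $\log(1/h)$. So does the familiar shortcut of applying Bernstein's
inequality on a fine grid. The threshold $h\asymp n^{-1/(d+4)}$, without a
logarithm, is known from the asymptotics of the expected number of modes
\citep{MMF,Mammen,KM}, which use the Kac--Rice formula and Gaussian
approximation. Spurious modes in the tails are studied in \citet{HY} and
\citet{GRS}.

Our ingredients are classical, and our contribution is the way they are
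combined. We bound a function by an integral of itself and its gradient; this is
Morrey's inequality \citep[Section~5.6]{Evans}, and we include its proof. Using
such an inequality to pass from moments to suprema is standard for random
fields; see, for instance, \citet{Yoshida}. Our weight plays the role of the
peeling device in $M$-estimation \citep[Section~3.2]{VW} and of the penalty in
\citet{Spokoiny}. The division into modes, other critical points and regular
points is the usual one \citep[e.g.][]{Chacon}, and locating a maximizer by
concavity is an old idea \citep[e.g.][]{HP}.

\bigskip

\emph{Outline}.
Section~\ref{sec:review} sets up the notation. Section~\ref{sec:consistency}
states the theorem and explains the idea of the proof, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:examples} contains two
examples that mark the limits of the theorem. The proof is in
Appendix~\ref{app:proofs}.

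\section{Review of Mode Estimation}\label{sec:review}

Let $X_1,\ldots,X_n$ be independent observations from a density $p$ on $\R^d$.
Given a kernel $K:\R^d\to\R$, radial or not, the KDE is
\[
\hat p_n(x)=\frac{1}{nh^d}\sum_{i=1}^n K\Bigl(\frac{x-X_i}{h}\Bigr),
\]
and we write $p_h=\E\,\hat p_n$. A \emph{local mode} is a local maximum of a
function on $\R^d$. Fix a compact set $\KK\subset\R^d$. Let $\cM$ and
$\hat\cM_n$ be the sets of local modes of $p$ and of $\hat p_n$ that lie in
$\KK$, and let $k$ and $\hat k_n$ be their cardinalities. The Hausdorff distance
$\Haus(\hat\cM_n,\cM)$ is the infimum of all $r$ such that every point of either
set is within distance $r$ of the other set.

Let $\cZ=\{z\in\KK:\nabla p(z)=0\}$ be the set of critical points. We say that
$p$ is a \emph{Morse function on $\KK$} if the Hessian $\nabla\nabla p(z)$ is
invertible for all $z\in\cZ$. We write $f^{(\alpha)}$ for the partial derivative
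of $f$ with multi-index $\alpha$, and $f\in\mathbf{BC}^3$ if $f^{(\alpha)}$ is
bounded and continuous for all $|\alpha|\le3$. The symbol $\norm{\cdot}$ denotes
the Euclidean norm of a vector and the operator norm of a matrix.

\section{Consistency}\label{sec:consistency}

We make one assumption on the kernel and one on the modes.
\begin{itemize}
\item[(K)] $K\in\mathbf{BC}^3$ is a probability density with $K(-u)=K(u)$, and
\[
\int\norm{u}^2K(u)\,du<\infty,\qquad
\int \bigl(K^{(\alpha)}(u)\bigr)^2du<\infty\quad\text{for }|\alpha|\le3.
\]
\item[(M)] $p$ is a Morse function on $\KK$, and $\cM$ is a non-empty subset of
the interior of $\KK$.
\end{itemize}
Assumption (K) is part of condition (K1) of \citet{CGW}. Assumption (M) is their
standing Morse assumption, except that $\KK$ need not be the support of $p$. It
implies their condition (M1).

\begin{thm}[Number and Location of the Estimated Modes]\label{thm:main}
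Let $p\in\mathbf{BC}^3$, and assume (K) and (M). There are constants
$h_0,c,C_1>0$, depending only on $p$, $K$ and $\KK$, such that
\begin{equation}\label{eq:main}
\PP\left(\hat k_n=k\ \text{ and }\
\Haus(\hat\cM_n,\cM)\le C_1\Bigl(h^2+\sqrt{\frac{q}{nh^{d+2}}}\Bigr)\right)
\ge 1-e^{-q}
\end{equation}
whenever $0<h\le h_0$ and $2d\le q\le cnh^{d+4}$. In particular, for $h\le h_0$:
\begin{itemize}
\item[1.] (Modal consistency) for every $n\ge1$,
\[
\PP(\hat k_n\ne k)\le e^{2d}\,e^{-cnh^{d+4}};
\]
\item[2.] (Location convergence) as $nh^{d+4}\to\infty$,
\[
\Haus(\hat\cM_n,\cM)=O(h^2)+O_P\Bigl(\sqrt{\frac{1}{nh^{d+2}}}\Bigr).
\]
\end{itemize}
\end{thm}

Appendix~\ref{app:proofs} gives the proof. The idea is that the KDE does not
have to be equally accurate everywhere. At distance $\rho\ge h$ from $\cZ$, the
true gradient is at least of order $\rho$, so a gradient error that is a small
multiple of $\rho$ cannot create a mode. The Hessian matters only within
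distance $h$ of $\cZ$. We therefore divide the error by the weight $1+\rho/h$
and integrate its $q$-th power. On the scale of the bandwidth, the weight makes
this integral converge uniformly in $h$, which is why no logarithm appears. The
expectation of the integral involves only moments at a single point.

\medskip

{\bf Remark.}
\citet{CGW} take $\KK$ to be the support of $p$. But if $p\in\mathbf{BC}^3$,
its gradient and Hessian both vanish on the boundary of the support, so $p$ is
not a Morse function there. One might require the Morse property only on
$\{p>0\}$ and still count all the modes of $\hat p_n$. Example~1 in
Appendix~\ref{app:examples} shows that both conclusions are then false, even
under their conditions (K1--2) and (M1--2). For a compactly supported density
that is Morse on $\{p>0\}$ with finitely many modes there,
Theorem~\ref{thm:main} applies to $\KK=\{p\ge\tau\}$ for every small $\tau>0$.
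Thus all the true modes are recovered, and any extra mode lies where $p<\tau$.

\subsection{Range of Bandwidths}

The original theorem is stated for small $h$ and large $n$, without a relation
between the two. Part~1 needs no such relation. Part~2 covers a fixed small $h$
with $n\to\infty$, as well as every sequence $h\to0$ with $nh^{d+4}\to\infty$.
This last condition cannot be dropped; see Example~2. For the order
$h\asymp n^{-1/(d+6)}$ recommended by \citet{CGW}, the number of modes is wrong
with probability exponentially small in $n^{2/(d+6)}$, and the location error is
$O_P(n^{-2/(d+6)})$.

\section{Conclusion}\label{sec:conclusion}

We have derived the consistency of the estimated modes from a pointwise moment
bound, one weighted integral and a concavity argument. The third derivative of
the kernel, which the original theorem already assumes, does the work of the
entropy condition. The result is the finite sample bound \eqref{eq:main}, which
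covers the number and the location of the modes together.

\appendix

\section{Appendix: Spurious Modes}\label{app:examples}

The following examples are not used in the proof. In both, $d=1$ and
$K(u)\propto(1-u^2)_+^4$. This kernel satisfies (K) and the condition (K1) of
\citet{CGW}. It also satisfies their (K2), because the translates and dilates of
a function of bounded variation have polynomial covering numbers
\citep[Lemma~22]{NP}.

\medskip

{\bf Example 1 (the edge of the support).}
Let $p(x)\propto(1-x^2)_+^6$. Then $p\in\mathbf{BC}^3$, and its only critical
point in $(-1,1)$ is a non-degenerate mode at $0$. So (M1) holds with
$\lambda_*=|p''(0)|$. Condition (M2) asks that the points with
$p''\le-\lambda_*/2$ and with $|p'|$ small enough lie in a prescribed
neighborhood of $0$. It holds because $\{p''\le-\lambda_*/2\}$ is a compact
subset of $(-1,1)$ on which $p'$ vanishes only at $0$.

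Let $\pi(t)=\PP(X_1>1-t)$, so that $\pi(t)\sim bt^7$ as $t\to0$, for some $b>0$.
With probability
\begin{equation}\label{eq:tail}
n\,\pi(h)\,\bigl(1-\pi(3h)\bigr)^{n-1},
\end{equation}
one observation exceeds $1-h$ and none of the others exceeds $1-3h$. The kernel
centered at that observation overlaps no other, so the observation is a local
mode of $\hat p_n$. The remaining observations produce a second mode. Counting
over the whole support, we get at least two modes and a Hausdorff distance of at
least $1-h$.

For $h=n^{-1/7}$, the probability \eqref{eq:tail} tends to $be^{-3^7b}>0$,
although $nh^5\to\infty$. So both conclusions fail. Taking $n$ larger does not
restore the bound $Ae^{-Cnh^5}$: for fixed small $h$, \eqref{eq:tail} decays in
$n$ at an exponential rate of order $h^7$ only.

\medskip

{\bf Example 2 (small bandwidths).}
Let $p$ satisfy the assumptions of Theorem~\ref{thm:main} and have a local
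minimum $z$ in the interior of $\KK$, with $p(z)>0$. Let $n\to\infty$ with
$nh^5=a$ fixed, and consider
\[
h^{-2}\bigl(\hat p_n(z+2jh)-p(z)\bigr),\qquad j=-1,0,1.
\]
The means converge, by Taylor's theorem. The variances tend to
$a^{-1}p(z)\int K^2$, and the covariances tend to $0$ because the three kernel
windows do not overlap. Each observation contributes $O(h^2)$. By Lindeberg's
theorem, the three variables converge jointly to independent non-degenerate
normal variables. Hence the middle one is the largest with probability bounded
away from $0$, and then $\hat p_n$ has a local mode within $2h$ of $z$. So
$\Haus(\hat\cM_n,\cM)$ does not tend to $0$ in probability, although
$h^2+(nh^3)^{-1/2}\to0$.

\section{Appendix: Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove \eqref{eq:main} in three steps: we bound the error at one point, extend
the bound to all points, and read off the modes. Throughout, $h\le h_0\le 1$ and
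$2d\le q\le cnh^{d+4}$ with $c\le1$. The values of $h_0$ and $c$ are chosen in
Step~3. The letter $C$ denotes constants that depend only on $p$, $K$ and $\KK$.

Near $z\in\cZ$ we have $\nabla p(x)=\nabla\nabla p(z)(x-z)+o(\norm{x-z})$, with
an invertible Hessian. So the points of the compact set $\cZ$ are isolated, and
$\cZ$ is finite. Let $\rho(x)$ be the distance from $x$ to $\cZ$. The ratio
$\norm{\nabla p}/\rho$ is bounded away from $0$ near $\cZ$ by the same
expansion, and on the rest of $\KK$ by compactness. We can therefore fix
$\lambda>0$ such that
\begin{equation}\label{eq:slope}
\norm{\nabla p(x)}\ge\lambda\rho(x)\qquad\text{for all }x\in\KK,
\end{equation}
and such that all eigenvalues of $\nabla\nabla p(z)$, $z\in\cZ$, have absolute
value at least $2\lambda$. Put $\xi=\hat p_n-p_h$ and
\[
\sigma=\sqrt{\frac{q}{nh^{d+2}}},\qquad
w(y)=1+\frac{\rho(y)}{h},\qquad
G(y)=\sum_{|\alpha|\le3}h^{|\alpha|-1}\bigl|\xi^{(\alpha)}(y)\bigr|.
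\]

\medskip

{\bf Step 1: One point.}
Fix $y\in\R^d$ and $|\alpha|\le3$, and let
$S=h^{|\alpha|-1}\xi^{(\alpha)}(y)/\sigma$. Then
\[
qS=\sum_{i=1}^n(Y_i-\E Y_i),\qquad
Y_i=\sqrt{\frac{q}{nh^d}}\;K^{(\alpha)}\Bigl(\frac{y-X_i}{h}\Bigr).
\]
We have $|Y_i|\le C$ because $q\le nh^d$, and
$\E Y_i^2\le\frac qn\,(\sup p)\int(K^{(\alpha)})^2\le Cq/n$. Since
$|S|\le e^{|S|}$, and $e^t\le1+t+Ct^2$ for bounded $t$, independence gives
\[
\E|S|^q\le\E e^{qS}+\E e^{-qS}\le2(1+Cq/n)^n\le2e^{Cq}.
\]
Taking $q$-th roots and summing over $\alpha$ by Minkowski's inequality,
\begin{equation}\label{eq:moment}
\E\,G(y)^q\le(C\sigma)^q\qquad\text{for all }y\in\R^d.
\end{equation}

\medskip

{\bf Step 2: All points.}
Define
\[
W=\left(\frac1{h^d}\int_{\R^d}\Bigl(\frac{G(y)}{w(y)}\Bigr)^q dy\right)^{1/q}.
\]
As $q\ge2d$, we have $w(y)^{-q}\le\sum_{z\in\cZ}(1+\norm{y-z}/h)^{-2d}$, and so
$h^{-d}\int w^{-q}\le C$. By \eqref{eq:moment} and Fubini's theorem,
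$\E W^q\le(C\sigma)^q$. By Markov's inequality,
\begin{equation}\label{eq:event}
\PP(W\le eC\sigma)\ge1-e^{-q}.
\end{equation}
We work on this event from now on. The rest of the argument is deterministic.

Fix $x\in\R^d$ and $|\alpha|\le2$, and let $Q=[0,1]^d$. For $v\in Q$, the
fundamental theorem of calculus on the segment from $x$ to $x+hv$ gives
\begin{equation}\label{eq:ftc}
h^{|\alpha|-1}\bigl|\xi^{(\alpha)}(x)\bigr|\le G(x+hv)+\int_0^1G(x+thv)\,dt.
\end{equation}
On the cube $x+hQ$ we have $w\le w(x)+\sqrt d\le Cw(x)$. So for $0<t\le1$,
H\"older's inequality and $d/q\le1/2$ give
\[
\int_QG(x+thv)\,dv
\le\left(\frac1{(th)^d}\int_{x+thQ}G(y)^q\,dy\right)^{1/q}
\le Ct^{-1/2}\,w(x)\,W.
\]
Since $t^{-1/2}$ is integrable on $(0,1]$, integrating \eqref{eq:ftc} over
$v\in Q$ yields
\[
h^{|\alpha|-1}\bigl|\xi^{(\alpha)}(x)\bigr|\le Cw(x)W\le C\sigma w(x).
\]

For the bias, write $p_h^{(\alpha)}(x)=\int K(u)\,p^{(\alpha)}(x-hu)\,du$. The
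third derivatives of $p$ are bounded and $\int uK(u)\,du=0$, so Taylor's theorem
gives $\norm{\nabla p_h-\nabla p}\le Ch^2$ and
$\norm{\nabla\nabla p_h-\nabla\nabla p}\le Ch$ at every point. Altogether, for
all $x\in\R^d$,
\begin{equation}\label{eq:key}
\norm{\nabla\hat p_n(x)-\nabla p(x)}
+h\norm{\nabla\nabla\hat p_n(x)-\nabla\nabla p(x)}\le\delta\,w(x),
\end{equation}
where $\delta=C_0(h^2+\sigma)$ and $C_0$ depends only on $p$, $K$ and $\KK$.

\medskip

{\bf Step 3: The modes.}
For $z\in\cZ$, let $B_z$ be the closed ball of radius $h$ around $z$. Note that
$\delta/h\le C_0(h_0+\sqrt c)$. Choose $h_0$ and $c$ so small that
$\delta\le\lambda h/4$, that the balls are disjoint, that $B_z\subset\KK$ for
$z\in\cM$, and that $\norm{\nabla\nabla p(x)-\nabla\nabla p(z)}\le\lambda/2$ on
each $B_z$.

If $x\in\KK$ lies in none of the balls, then $w(x)\le2\rho(x)/h$. By
\eqref{eq:slope} and \eqref{eq:key},
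$\norm{\nabla\hat p_n(x)}\ge\lambda\rho(x)/2>0$, so $x$ is not a local mode of
$\hat p_n$.

If $x\in B_z$, then $w(x)\le2$, and \eqref{eq:key} gives
\begin{equation}\label{eq:hess}
\norm{\nabla\nabla\hat p_n(x)-\nabla\nabla p(z)}
\le\frac{2\delta}{h}+\frac\lambda2\le\lambda.
\end{equation}
Suppose that $z\notin\cM$. Then $\nabla\nabla p(z)$ has a unit eigenvector $u$
with eigenvalue at least $2\lambda$. By \eqref{eq:hess},
$u^T\nabla\nabla\hat p_n(x)u\ge\lambda$ on $B_z$, so $B_z$ contains no local
mode of $\hat p_n$.

Suppose that $z\in\cM$. By \eqref{eq:hess}, all eigenvalues of
$\nabla\nabla\hat p_n$ are at most $-\lambda$ on $B_z$. By \eqref{eq:key},
$\norm{\nabla\hat p_n(z)}\le\delta$. Let $\hat z$ maximize $\hat p_n$ over
$B_z$. Then Taylor's theorem gives
\[
0\le\hat p_n(\hat z)-\hat p_n(z)
\le\delta\norm{\hat z-z}-\frac\lambda2\norm{\hat z-z}^2,
\]
so that $\norm{\hat z-z}\le2\delta/\lambda\le h/2$. Hence $\hat z$ is interior
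to $B_z$ and is a local mode of $\hat p_n$. By strict concavity, it is the only
one in $B_z$.

Thus $z\mapsto\hat z$ is a bijection from $\cM$ to $\hat\cM_n$ that moves each
point by at most $2\delta/\lambda$. With \eqref{eq:event}, this proves
\eqref{eq:main} for $C_1=2C_0/\lambda$.

\medskip

{\bf Modal consistency:}
If $cnh^{d+4}\ge2d$, take $q=cnh^{d+4}$ in \eqref{eq:main}. Otherwise the
claimed bound exceeds $1$.

\medskip

{\bf Location convergence:}
Given $\epsilon>0$, take $q=\max\{2d,\log(1/\epsilon)\}$. Once
$nh^{d+4}\ge q/c$, the bound \eqref{eq:main} shows that
$\Haus(\hat\cM_n,\cM)\le C_1h^2+C_1\sqrt q\,(nh^{d+2})^{-1/2}$ with probability
at least $1-\epsilon$.
\end{proof}

\end{document}
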